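# The Cost of Landing on a Random Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The landing method of Vary et al. (2024) optimizes over a generalized Stiefel manifold known only through samples. It draws two constraint samples per iteration, stores only the iterate, and works for every penalty parameter. We determine what these properties cost on a general random manifold defined by $q$ equations. We show that a stationary first-order method that needs no penalty tuning must, to first order, be a landing method. Without auxiliary memory, such a method needs exactly $2q$ samples per iteration, and a determinantal landing field attains this number. With $m$ auxiliary variables and ambient dimension at least $2q$, the optimal number is of order $1+q^2/(m+q)$. If arbitrary tuning is allowed, it is exactly $\max\{1,q-m\}$. The lower bounds hold for arbitrarily small noise and cover all smooth update rules. On the generalized Stiefel manifold of $n\times p$ matrices, two samples are optimal whenever $p\le 2n/3$.

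## 1. Introduction

Whitening and moment constraints lead to problems whose feasible set is defined by an expectation:

$$
\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad x\in\mathcal M=\{x: h(x)=0\},\qquad h(x)=\mathbb E[h_\zeta(x)]\in\mathbb R^q, \tag{1}
$$

where $1\le q<d$. In canonical correlation analysis and independent component analysis, $\mathcal M$ is built from the generalized Stiefel manifold $\mathrm{St}_B(p,n)=\{X\in\mathbb R^{n\times p}:X^\top BX=I_p\}$, with $B=\mathbb E[B_\zeta]$. For this manifold, Vary et al. (2024) take steps opposite to the *landing field*

$$
2\,\mathrm{skew}\big(\nabla f(X)X^\top B_\zeta\big)B_{\zeta'}X+2\omega B_{\zeta'}X\big(X^\top B_\zeta X-I_p\big). \tag{2}
$$

Formula (2) uses two independent samples. It keeps no multipliers or running averages. Every $\omega>0$ is admissible, whatever the objective.

Vary et al. develop their convergence theory for the general problem (1), assuming that an unbiased landing field is available. They observe that the Riemannian gradient formula is biased when $h$ is sampled, and they construct an unbiased field for $\mathrm{St}_B(p,n)$. This leaves a basic question: *does a method like (2) exist on every random manifold, and what must it cost?*

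We answer this question for all methods that repeat a fixed smooth update using $s$ constraint samples and $m$ auxiliary real variables. These variables may hold multipliers, momentum, sketches or anything else. Informally, a method is *penalty-free* if its stability at a minimizer is guaranteed by positivity of the Riemannian Hessian alone. Table 1 gives the answer.

| Feasible set | Method | Memory | Optimal samples per iteration |
|---|---|---|---|
| $q$ general equations | penalty-free | $0$ | $2q$ |
| $q$ general equations, $d\ge2q$ | penalty-free | $m$ | $\Theta\big(1+q^2/(m+q)\big)$ |
| $q$ general equations | tuned to the problem | $m$ | $\max\{1,q-m\}$ |
| $\mathrm{St}_B(p,n)$, $p\le 2n/3$ | penalty-free | $0$ | $2$ |

*Table 1. Each row consists of a lower bound and a matching method. The method in the last row is (2).*

In particular, a general penalty-free method with a bounded number of samples must store $\Omega(q^2)$ numbers. This is the size of the Gram matrix of the constraints, which (2) avoids forming.

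After a review of earlier work, we proceed as follows.

- In Section 2 we construct an unbiased landing field on every random manifold and prove its convergence. We bound the probability of leaving the safe region, instead of assuming that it is zero.
- In Section 3 we prove that the landing structure is forced (Theorem 3.1), and establish the two trade-offs between samples and memory (Theorems 3.2 and 3.5).
- In Section 4 we show that (2) uses the fewest possible samples, and that it has no analogue for an intersection of many random ellipsoids.

**Notation and terminology.** All objectives and constraints are $C^2$, and $\mathbb E[\mathrm Dh_\zeta]=\mathrm Dh$. We write $J=\mathrm Dh(x)$ and use $\|\cdot\|$ for the Euclidean or Frobenius norm. When $J$ has rank $q$, the tangent space is $\ker J$ and the normal space is the range of $J^\top$. The columns of $Z$ are an orthonormal basis of $\ker J$, $P=ZZ^\top$, and $\operatorname{grad}f=P\nabla f$. A feasible point with $\operatorname{rank}J=q$ is *regular*. It is a *nondegenerate minimizer* if $\nabla f(x)=J^\top\lambda$ and the Riemannian Hessian $Z^\top LZ$ is positive definite, where $L=\nabla^2f-\sum_i\lambda_i\nabla^2h_i$. A square matrix is *stable* if all its eigenvalues have positive real part.

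### 1.1. Prior work related to landing and random constraints

**Landing methods.** Flows with a tangent and a normal component go back to Tanabe (1980) and Yamashita (1980). Ablin & Peyré (2022) introduced the landing algorithm on the orthogonal group, and contrasted its insensitivity to $\omega$ with the behavior of an augmented Lagrangian method. Schechtman et al. (2023) treated general deterministic constraints. Goyens & Feppon (2026) showed that several classical algorithms are landing methods in suitable metrics. Theorem 3.1 derives this structure from stability alone. The stochastic analyses of Vary et al. (2024) and Goyens et al. (2026) assume that the iterates remain in a safe region almost surely.

**Expectation constraints.** Methods for general sampled constraints use penalties that grow with the accuracy (Alacaoglu & Wright, 2024), recursive estimates of the problem data (Cui et al., 2026), or multilevel estimators with a random number of samples (Choudhary et al., 2023). These works study convergence and total oracle complexity. They do not determine the resources that one iteration needs.

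### 1.2. Existing lower bounds on samples and memory

**Multiple observations.** The expectation of a function of $s$ samples is a polynomial of degree at most $s$ in their law (Halmos, 1946). Casalaina-Martin et al. (2017) used this fact to study the trade-off between the number of observations in a loss function and the dimension of its argument. Their work is the closest in spirit to ours. Their algebraic bounds on the number of observations concern one-dimensional reports, whereas we must handle arbitrarily many auxiliary variables.

**Stationary algorithms.** Ryu (2020) and Malitsky & Tam (2023) proved uniqueness and minimal-memory theorems for resolvent splittings. We ask the corresponding questions for landing, and view an algorithm as a feedback system as in Lessard et al. (2016). Memory here counts real variables, unlike in bit models such as that of Sharan et al. (2019).

**Comparison of techniques.** Our main algebraic tool bounds the degree of polynomial kernel vectors on an arbitrary subvariety of matrices. Related questions arise for the strength of the determinant (Chen & Zhao, 2026). Our proof uses a maximum principle in the spirit of partial positivity in complex geometry (Andreotti & Grauert, 1962; Totaro, 2013).

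## 2. Landing on Every Random Manifold

### 2.1. Methods with a fixed number of samples

**Definition 2.1 ($(s,m)$-method).** Let $s\ge1$ and $m\ge0$. An $(s,m)$-method updates a state $w=(x,z)\in\mathbb R^d\times\mathbb R^m$ by

$$
w^{k+1}=w^k-\eta_k\,\Phi\Big(w^k,\nabla f(x^k),\big(h_{\zeta_i}(x^k),\mathrm Dh_{\zeta_i}(x^k)\big)_{i=1}^s\Big),
$$

where the $\zeta_i$ are fresh independent samples and $\Phi$ is any $C^1$ map on an open set. Its *mean field* is $F(w,g)=\mathbb E[\Phi(w,g,\cdot)]$.

An *equilibrium* for $f$ is a zero of $w\mapsto F(w,\nabla f(x))$ near which $F$ is $C^1$. We call it stable if the Jacobian $T$ of this map is stable. This is the usual local convergence condition of stochastic approximation (Kushner & Yin, 2003).

The definition gives the method the exact gradient of $f$. Every method that we construct is affine in $g$, so an independent unbiased gradient sample yields the same mean field. We also use repeatedly that a polynomial of degree at most $s$ in $(h,J)$ has an unbiased estimator from $s$ samples: use a different sample for each factor of each monomial.

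**Definition 2.2 (Penalty-free method).** A method is *penalty-free* at a regular point $x$ of a random constraint if the following holds. For every normal vector $g$, there is a $z$ such that $(x,z)$ is a stable equilibrium for all objectives that have gradient $g$ at $x$ and have $x$ as a nondegenerate minimizer.

Thus the equilibrium may encode the constraint and the multipliers, but not the curvature of $f$. For example, $f$ and $f-t\|h\|^2$ define the same problem, and a penalty-free method is stable for both. Gradient descent-ascent on an augmented Lagrangian with a fixed parameter fails this test when $t$ is large.

We call

$$
\Lambda(x)=M(x)\nabla f(x)+\omega J^\top h(x),\qquad\omega>0, \tag{3}
$$

a *landing field* if, wherever $J$ has rank $q$, the matrix $M(x)$ is $C^1$, independent of $f$, symmetric and positive semidefinite, with kernel equal to the normal space. On a compact safe region, its first term is a relative ascent direction in the sense of Vary et al. (2024).

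**Proposition 2.3 (Landing is penalty-free).** *A method with mean field (3) is penalty-free at every regular point.*

The proof is in Appendix A.1.

### 2.2. The determinantal landing field

Multiplying $P$ by $\det(JJ^\top)$ clears its denominator, a device used for deterministic flows by Karafyllis & Krstic (2017). The result can be sampled row by row. Let the $i$th row of $U\in\mathbb R^{q\times d}$ be the $i$th row of $\mathrm Dh_{\zeta_i}(x)$, and let the $i$th row of $V$ be the $i$th row of $\mathrm Dh_{\zeta_{q+i}}(x)$. Define

$$
\widehat\Lambda(x)=\Big(\det(UV^\top)I_d-V^\top\operatorname{adj}(UV^\top)\,U\Big)\nabla f(x)+\omega\,\mathrm Dh_{\zeta_1}(x)^\top h_{\zeta_2}(x). \tag{4}
$$

**Proposition 2.4 (An unbiased field from $2q$ samples).** *The mean of (4) is the landing field with $M=\det(JJ^\top)P$. Its second moment is bounded on every set on which $\nabla f$ and the second moments of $h_\zeta$ and $\mathrm Dh_\zeta$ are bounded.*

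The proof is in Appendix A.2. The next result applies to both (2) and (4).

**Theorem 2.5 (Convergence).** *Let $f,h$ be $C^3$. Suppose that the safe region $\mathcal M^\varepsilon=\{\|h\|\le\varepsilon\}$ is compact and that $J$ has rank $q$ on it. Let $\widehat\Lambda$ be an unbiased estimator of a landing field, with bounded second moment on $\mathcal M^\varepsilon$. Run $x^{k+1}=x^k-\eta\widehat\Lambda(x^k)$ from a point with $\|h(x^0)\|\le\varepsilon/2$, and let $\tau$ be the first exit time from $\mathcal M^\varepsilon$. There is a constant $c_0$, independent of $\eta$ and $K$, such that*

$$
\mathbb P(\tau\le K)\le c_0K\eta^2,\qquad
\frac1K\sum_{k<K}\mathbb E\Big[\mathbf 1_{\tau>k}\big(\|\operatorname{grad}f(x^k)\|^2+\|h(x^k)\|^2\big)\Big]\le c_0\Big(\frac1{K\eta}+\eta\Big).
$$

Taking $\eta$ to be a small multiple of $K^{-1/2}$ gives the rate $\mathcal O(1/\sqrt K)$ with any prescribed probability of staying in the safe region. The proof, in Appendix A.3, adds a stopping argument to the merit function analysis of Vary et al. For (4), the constant $c_0$ can be exponential in $q$.

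## 3. Uniqueness and Cost of the Landing

### 3.1. Uniqueness

At an equilibrium $w$, write $R=\mathrm D_gF(w,\nabla f(x))$ and $C=[\,I_d\;\;0\,]$. If $f$ is replaced by $f-\langle v,\cdot\rangle$, the $x$-part of the equilibrium moves by $CT^{-1}Rv$ to first order. We call the equilibrium *exact* if it moves as the minimizer does, that is, if

$$
CT^{-1}R=Z(Z^\top LZ)^{-1}Z^\top. \tag{5}
$$

This is automatic for a method whose stable equilibria are always critical points of (1). In the lower bounds we derive exactness rather than assume it.

**Theorem 3.1 (Penalty-free methods are landing methods).** *Let $w=(x,z)$ be an equilibrium as in Definition 2.2, and let $T$ be its Jacobian for one of the objectives in that definition.*

*(i) For all $i\ge0$, we have $JCT^iR=0$ and $CT^iRJ^\top=0$. Consequently, the linearized evolution $JCe^{-tT}$ of the constraint residual is the same for all these objectives.*

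*(ii) If $w$ is exact, the columns of $CR$ and $CTR$ span $\ker J$.*

*(iii) If $w$ is exact and $m=0$, there are matrices $M$ and $N$ such that, for all these objectives,*

$$
F(y,\nabla f(y))=ZMZ^\top\operatorname{grad}f(y)+Nh(y)+o(\|y-x\|).
$$

*Here $R=ZMZ^\top$, the matrix $M$ is invertible, $M+M^\top$ is positive semidefinite and nonzero, and $JN$ is stable.*

The proof is in Appendix B.1. Part (iii) is the landing decomposition, with a possibly nonsymmetric metric and an oblique normal term. Part (i) shows that the same decoupling holds with any amount of memory.

### 3.2. Penalty-free case

Fix $0<\sigma_-<\sigma_+$. Let $s^\star(m)$ be the least $s$ for which some $(s,m)$-method is penalty-free for every random constraint, at every feasible point where the singular values of $J$ lie in $[\sigma_-,\sigma_+]$. The method may depend on $\sigma_\pm$.

**Theorem 3.2 (Samples versus memory).** *For all $d>q$, we have $s^\star(0)=2q$. If $d\ge2q$, then for every $m\ge0$,*

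$$
\frac{q^2}{8(m+q)}\;\le\;s^\star(m)\;\le\;\frac{72\,q^2}{m+q}+4 .
$$

The proof is in Appendix B.5. The upper bound with memory stores a few block moments of the Gram matrix and rebuilds the tangent projector from fresh samples. It uses the block Hankel factorization of an inverse from black-box linear algebra (Eberly et al., 2007).

The lower bound holds on very small classes of problems. An *affine family* is a family of constraints $h_\theta$ that depends affinely on a vector $\theta$. Given a full-dimensional simplex $\Delta$ and $\theta$ in its interior, we sample $h_\theta$ by drawing a vertex of $\Delta$, with probabilities equal to the barycentric coordinates of $\theta$. These samples are unbiased, and the noise tends to zero with the size of $\Delta$. Let

$$
\mathcal P=\{(y,\theta):\ \theta\in\operatorname{int}\Delta,\ y\text{ is a regular point of }h_\theta\}.
$$

This set is a $C^2$ manifold.

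**Proposition 3.3 (Lower bound for structured families).** *Suppose that an $(s,m)$-method is penalty-free on a nonempty open subset of $\mathcal P$. Suppose also that, for each $y$ occurring there, the affine space $\{\mathrm Dh_\theta(y):h_\theta(y)=0\}$ has codimension at most $\delta$ in $\mathbb R^{q\times d}$. Then*

$$
m+\delta\ge j(q-2sj)\qquad(1\le j\le d-q). \tag{6}
$$

*If $d\ge2q$, then $s(m+\delta+q)\ge q^2/8$.*

The proof is in Appendix B.4. In (6), one known linear relation on the Jacobian counts as much as one stored variable.

The idea is to freeze the memory. The Jacobians that lead to the same $z$ form a set of codimension at most $m+\delta$. On this set, Theorem 3.1 provides a basis of $\ker J$ whose entries are polynomials of degree at most $2s$. The following lemma bounds the size of any such set.

**Lemma 3.4 (Degree of kernel vectors).**

*(i) Let $\mathcal W\subset\mathbb R^{q\times d}$ be a nonempty $C^1$ submanifold of codimension at most $m$, consisting of matrices of rank $q$. Let $Y(J)$ be a $d\times j$ matrix of polynomials of degree at most $a$. If $JY(J)=0$ and $\operatorname{rank}Y(J)=j$ on $\mathcal W$, then $m\ge j(q-aj)$.*

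*(ii) Let $\ell\ge q$, and let $\mathcal D$ be the variety of complex $q\times\ell$ matrices of rank less than $q$. Let $N(A)$ be an $\ell\times q$ matrix of polynomials of degree at most $a$. Suppose that $\{A\in\mathcal D:AN(A)=0,\ N(A)A=0\}$ has codimension at most $2m$ in $\mathcal D$ at a point where $\operatorname{rank}A=q-1$ and $N(A)\ne0$. Then $a+m\ge q-1$.*

The proof is in Appendix B.2.

### 3.3. Tuned case

We now let the method be designed for one problem, and ask only that it handle nearby problems. Fix $(f_0,h_0)$ with a nondegenerate minimizer $x_0$ such that $\nabla f_0(x_0)\ne0$.

**Theorem 3.5 (One sample for each missing multiplier).**

*(i) If $s+m\ge q$, there is an $(s,m)$-method with the following property. For every random problem whose mean is sufficiently $C^2$-close to $(f_0,h_0)$ near $x_0$, the minimizer near $x_0$ is the $x$-part of a stable equilibrium.*

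*(ii) Consider the objective $f_0$ and the family $h_\theta(x)=h_0(x)+Ux+u$, with $\theta=(U,u)$, sampled from any simplex with $0$ in its interior. Suppose that, for all $\theta$ near $0$, an $(s,m)$-method has an equilibrium with invertible Jacobian whose $x$-part is the minimizer near $x_0$. Then $s+m\ge q$.*

The proof is in Appendix B.6. Part (ii) uses no stability. It therefore also applies when the blocks of the state have different step-sizes, or when the update is multiplied by an invertible gain matrix.

## 4. Consequences for the Generalized Stiefel Manifold

Here $d=np$ and $q=p(p+1)/2$, so the general field (4) would use $p(p+1)$ samples. Formula (2) escapes the lower bounds because the whole Jacobian is determined by the single matrix $BX$. We show that no further saving is possible for tall matrices.

**Theorem 4.1 (Optimality of two samples).** *Let $n\ge2$.*

*(i) Formula (2) defines a $(2,0)$-method that is penalty-free on $\mathrm{St}_B(p,n)$.*

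*(ii) If $p\le2n/3$, no $(1,0)$-method is penalty-free on a nonempty open set of feasible pairs $(X,B)$, when $B$ is sampled from a simplex of positive definite matrices.*

*(iii) If $p=n$, the one-sample field $X\,\mathrm{skew}(X^\top\nabla f(X))+\omega X(X^\top B_\zeta X-I_n)$ is penalty-free.*

The proof is in Appendix C.1. The field in (iii) is the equivariant source separation rule of Cardoso & Laheld (1996). It shows that some restriction on $p$ is needed in (ii).

The structure behind (2) disappears when a vector is normalized with respect to many covariance matrices at once.

**Corollary 4.2 (Several covariance matrices).** *Let $d\ge2q$. An $(s,m)$-method that is penalty-free at the regular points of $\bigcap_{i=1}^q\mathrm{St}_{B_i}(1,d)$, for all random positive definite $B_1,\dots,B_q$, satisfies $s(m+2q)\ge q^2/8$.*

*Proof.* At a feasible $y$, the rows of the Jacobian are $2y^\top B_i$. As the $B_i$ range over symmetric matrices with $y^\top B_iy=1$, the Jacobian ranges over $\{J:Jy=2\cdot\mathbf 1\}$. Apply Proposition 3.3 with $\delta=q$. ∎

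## 5. Conclusion

Every random manifold has an unbiased landing field, and penalty-free stability forces the landing structure. On general constraints, however, a stationary method cannot combine few samples, small memory and freedom from tuning. We determined the optimal trade-off exactly for tuned methods and for methods without memory, and up to constants for penalty-free methods with memory.

These results concern the resources of one iteration, not the total number of samples. They do not cover growing or unbounded batches, and Theorem 3.2 does not cover penalties adapted to the curvature of $f$. The constructions with memory are shown to be locally stable; they establish sharpness and are not proposed as practical solvers. We have not settled the range $2n/3<p<n$ in Theorem 4.1.

## References

- Ablin, P. and Peyré, G. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.
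- Alacaoglu, A. and Wright, S. J. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. *AISTATS*, 2024.
- Andreotti, A. and Grauert, H. Théorèmes de finitude pour la cohomologie des espaces complexes. *Bull. Soc. Math. France*, 1962.
- Cardoso, J.-F. and Laheld, B. H. Equivariant adaptive source separation. *IEEE Trans. Signal Process.*, 1996.
- Carlson, D. A new criterion for H-stability of complex matrices. *Linear Algebra Appl.*, 1968.
- Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. *COLT*, 2017.
- Chen, Q. and Zhao, Y. Lower bounds on the strength of the determinant. arXiv:2607.21015, 2026.
- Choudhary, H., Facchinei, F., Kungurtsev, V., Lampariello, L., and Scutari, G. Stochastic approximation for expectation objective and expectation inequality-constrained nonconvex optimization. arXiv:2307.02943, 2023.
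- Cui, Y., Shi, Q., Wang, X., and Xiao, X. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.
- Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A., and Villard, G. Faster inversion and other black box matrix computations using efficient block projections. *ISSAC*, 2007.
- Goyens, F. and Feppon, F. The Riemannian landing method: from projected gradient flows to SQP. arXiv:2603.24309, 2026.
- Goyens, F., Mataigne, S., and Absil, P.-A. The sketched landing method for large-scale optimization under orthogonality constraints. arXiv:2605.31505, 2026.
- Halmos, P. R. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- Karafyllis, I. and Krstic, M. Global dynamical solvers for nonlinear programming problems. *SIAM J. Control Optim.*, 2017.
- Kushner, H. J. and Yin, G. G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
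- Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Malitsky, Y. and Tam, M. K. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.*, 2023.
- Ryu, E. K. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 2020.
- Schechtman, S., Tiapkin, D., Muehlebach, M., and Moulines, E. Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. *COLT*, 2023.
- Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- Tanabe, K. A geometric method in nonlinear programming. *J. Optim. Theory Appl.*, 1980.
- Totaro, B. Line bundles with partially vanishing cohomology. *J. Eur. Math. Soc.*, 2013.
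- Vary, S., Ablin, P., Gao, B., and Absil, P.-A. Optimization without retraction on the random generalized Stiefel manifold. *ICML*, 2024.
- Yamashita, H. A differential equation approach to nonlinear programming. *Math. Program.*, 1980.

## A. Proofs for Section 2

### A.1. Proof of Proposition 2.3

Let $\lambda$ be the multiplier at the minimizer $x$. Near $x$ we have $M(y)\nabla f(y)=M(y)(\nabla f(y)-\mathrm Dh(y)^\top\lambda)$, and the second factor vanishes at $x$. Hence $T=M(x)L+\omega J^\top J$.

This matrix maps $\ker J$ to itself. It acts there as $(Z^\top MZ)(Z^\top LZ)$, a product of positive definite matrices, whose eigenvalues are positive. Since $JT=\omega JJ^\top J$, the remaining eigenvalues are those of $\omega JJ^\top$. ∎

### A.2. Proof of Proposition 2.4

Write $g=\nabla f(x)$. By the bordered determinant formula, the inner product of a vector $v$ with the first term of (4) is

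$$
\det\begin{pmatrix}UV^\top&Ug\\ v^\top V^\top&v^\top g\end{pmatrix}.
$$

This expression is linear in each of the $2q$ independent rows of $U$ and $V$. Its mean is therefore its value at $U=V=J$, which is $\det(JJ^\top)\,v^\top Pg$. The second term of (4) has mean $\omega J^\top h$.

A multilinear map is bounded by a constant times the product of the norms of its arguments. Independence then gives the bound on the second moment. ∎

### A.3. Proof of Theorem 2.5

Use Fletcher's merit function $\mathcal L=f-\langle h,\lambda(\cdot)\rangle+\beta\|h\|^2$, where $\lambda(x)=(JJ^\top)^{-1}J\nabla f(x)$. It is $C^2$ near $\mathcal M^\varepsilon$, and

$$
\langle\nabla\mathcal L,\Lambda\rangle=\langle\operatorname{grad}f,M\operatorname{grad}f\rangle+2\beta\omega\|J^\top h\|^2-\langle h,\mathrm D\lambda[\Lambda]\rangle .
$$

By compactness, the last term is $\mathcal O\big(\|h\|(\|\operatorname{grad}f\|+\|h\|)\big)$, with a constant independent of $\beta$. For large $\beta$, Young's inequality gives $c>0$ such that

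$$
\langle\nabla\mathcal L,\Lambda\rangle\ge c\,(\|\operatorname{grad}f\|^2+\|h\|^2)\quad\text{on }\mathcal M^\varepsilon .
$$

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ near $\mathcal M^\varepsilon$ and has compact support in $\{\operatorname{rank}J=q\}$. Then $\chi\mathcal L$ is bounded and has bounded Hessian on $\mathbb R^d$. On $\{\tau>k\}$, its conditional expected increment is at most

$$
-c\eta\big(\|\operatorname{grad}f(x^k)\|^2+\|h(x^k)\|^2\big)+\mathcal O(\eta^2).
$$

Summing up to $\min\{\tau,K\}$ proves the second inequality.

Next let $\psi=\chi\|h\|^2+(1-\chi)\varepsilon^2$. This function has bounded Hessian, satisfies $\psi(x^0)\le\varepsilon^2/4$, and is at least $\varepsilon^2$ outside $\mathcal M^\varepsilon$. On $\mathcal M^\varepsilon$ we have $\langle\nabla\psi,\Lambda\rangle=2\omega\|J^\top h\|^2\ge0$. Thus $\tau\le K$ implies

$$
\tfrac34\varepsilon^2\le\eta\sum_{k<\min\{\tau,K\}}\langle\nabla\psi(x^k),\Lambda(x^k)-\widehat\Lambda(x^k)\rangle+\mathcal O(\eta^2)\sum_{k<\min\{\tau,K\}}\|\widehat\Lambda(x^k)\|^2 .
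$$

The first term is a stopped martingale with variance $\mathcal O(K\eta^2)$. The second has mean $\mathcal O(K\eta^2)$. The inequalities of Chebyshev and Markov finish the proof. ∎

## B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

Adding $\frac12(\cdot-x)^\top H(\cdot-x)$ to $f$ changes $T$ into $T+RHC$. This matrix is therefore stable for every symmetric $H$ with $Z^\top HZ\succeq0$. Define

$$
G(\mu)=C(\mu I+T)^{-1}R=\sum_{i\ge0}(-1)^i\mu^{-i-1}CT^iR,
$$

where the expansion holds for large $|\mu|$. Since $\det(\mu I+T+RHC)=\det(\mu I+T)\det(I+G(\mu)H)$, we obtain

$$
\det(I+G(\mu)H)\ne0\qquad\text{if }\operatorname{Re}\mu\ge0\text{ and }Z^\top HZ\succeq0. \tag{7}
$$

**(i)** Let $\mu\ge0$ be real, so that $G=G(\mu)$ is real, and let $u$ be normal. Taking $H=tuu^\top$ gives $1+t\,u^\top Gu\ne0$ for all real $t$. Hence $u^\top Gu=0$. For any $v$, the choice $H=t(uv^\top+vu^\top)$ then gives

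$$
(1+t\,v^\top Gu)(1+t\,u^\top Gv)\ne0\quad\text{for all real }t.
$$

So $Gu=0$ and $u^\top G=0$. The expansion of $G$ yields the stated identities. By induction they imply $JC(T+RHC)^i=JCT^i$ for all $H$ and $i$, which proves the last assertion of (i).

**(ii)** By (i), the columns lie in $\ker J$. Suppose that a nonzero tangent vector $v$ is orthogonal to all of them. We use a root-locus argument.

The rational function $\gamma(\mu)=v^\top G(\mu)v$ is not identically zero, since $\gamma(0)>0$ by (5). Its first two coefficients at infinity vanish. Hence $\gamma(\mu)=c\mu^{-e}(1+\mathcal O(1/\mu))$, with $c\ne0$ and $e\ge3$.

As $t\to+\infty$, the function $\nu\mapsto1+t\gamma(t^{1/e}\nu)$ converges to $1+c\nu^{-e}$, locally uniformly on $\operatorname{Re}\nu>0$. The limit has $e\ge3$ zeros equally spaced on a circle, so one has positive real part. By Hurwitz's theorem, $1+t\gamma$ has a zero with positive real part for large $t$. This contradicts (7) for $H=tvv^\top$.

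**(iii)** Now $C=I$. By (i), $R=ZMZ^\top$ for some $M$. By (5), $R$ has rank $d-q$, so $M$ is invertible. Multiplying (5) by $T$ on the left and by $LZ$ on the right gives $RLZ=TZ$. Therefore

$$
T=RL+NJ
$$

for some $N$. Changing the objective adds $H$ to $L$ and $RH$ to $T$, so $N$ does not change. The derivative of $R\operatorname{grad}f$ at $x$ is $RL$, because $RJ^\top=0$. This proves the expansion.

We have $JT=(JN)J$, and $T$ acts on $\ker J$ as $M(Z^\top LZ)$. Hence $JN$ is stable. Every positive definite Riemannian Hessian occurs for some objective, so

$$
MS\text{ is stable for every symmetric }S\succ0. \tag{8}
$$

In particular $\operatorname{Tr}(MS)>0$ for all $S\succ0$. Thus $M+M^\top$ is positive semidefinite and nonzero. ∎

### B.2. Proof of Lemma 3.4

In this subsection $^*$ denotes the conjugate transpose. Let $\Upsilon$ be a complex polynomial map with $\Upsilon(A)\ne0$. For a direction $E$, let $\Upsilon'_\perp$ be the component of $\mathrm D\Upsilon(A)[E]$ orthogonal to $\Upsilon(A)$, and put

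$$
\mathcal K_\Upsilon(E)=\|\Upsilon'_\perp\|^2/\|\Upsilon(A)\|^2 .
$$

Along any holomorphic curve $A(t)$ with $A(0)=A$ and $A'(0)=E$, this quantity equals $\partial_t\partial_{\bar t}\log\|\Upsilon(A(t))\|^2$ at $t=0$.

**Lemma B.1 (An extremal point).** *Let $\mathcal V$ be an irreducible complex affine variety, and let $\mathcal V_0$ be a nonempty Zariski-open set of its smooth points. Let $\Upsilon$ be a polynomial map that is not identically zero on $\mathcal V$. For every $\alpha>\deg\Upsilon$, there is an $A\in\mathcal V_0$ with $\Upsilon(A)\ne0$ such that*

$$
\|A\|^2\,\mathcal K_\Upsilon(E)\le\alpha\|E\|^2\qquad\text{for all }E\in\mathrm T_A\mathcal V. \tag{9}
$$

*Proof.* Choose a polynomial $\phi$ that vanishes on $\mathcal V\setminus\mathcal V_0$ but not on all of $\mathcal V$. Choose $\epsilon>0$ with $\deg\Upsilon+\epsilon\deg\phi<\alpha$. The function

$$
\log\|\Upsilon(A)\|^2+\epsilon\log|\phi(A)|^2-\alpha\log(1+\|A\|^2)
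$$

is upper semicontinuous on $\mathcal V$, is finite somewhere, and tends to $-\infty$ at infinity. It attains its maximum at some $A\in\mathcal V_0$ with $\Upsilon(A)\ne0$ and $\phi(A)\ne0$.

Apply $\partial_t\partial_{\bar t}$ along a holomorphic curve in $\mathcal V$ through $A$ with velocity $E$. At a maximum the result is nonpositive. The middle term is harmonic and contributes zero. Finally, $\partial_t\partial_{\bar t}\log(1+\|A(t)\|^2)\le\|E\|^2/(1+\|A\|^2)$ at $t=0$. This gives (9). ∎

**Proof of (i).** Put $r=\lfloor m/j\rfloor$. If $r\ge q$ the claim is trivial, so assume $r<q$.

The complex Zariski closure of $\mathcal W$ has an irreducible component $\mathcal V$ of codimension at most $m$, because the real points of a variety have dimension at most its complex dimension. This component meets $\mathcal W$. Thus $JY(J)=0$ on $\mathcal V$, and the set $\mathcal V_0$ of smooth points with $\operatorname{rank}J=q$ and $\operatorname{rank}Y=j$ is nonempty and Zariski-open.

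Let $\Upsilon$ be the exterior product of the columns of $Y$. Its degree is at most $aj$. Fix $\alpha>aj$, and let $J$ be the point given by Lemma B.1. Write

$$
J=\sum_{i=1}^q\sigma_iu_iv_i^*,\qquad\sigma_1\ge\dots\ge\sigma_q>0,\qquad Q=Y(Y^*Y)^{-1/2}.
$$

For a tangent direction $E$, with $Y'=\mathrm DY(J)[E]$, we have

$$
\mathcal K_\Upsilon(E)=\|(I-QQ^*)Y'(Y^*Y)^{-1/2}\|^2 .
$$

Indeed, both sides are unchanged when $Y$ is multiplied on the right by a constant invertible matrix. For orthonormal columns, the identity follows by expanding the exterior product.

Each $v_i$ is orthogonal to the columns of $Q$. Differentiating $JY=0$ gives $\sigma_iv_i^*Y'=-u_i^*EY$. Hence

$$
\mathcal K_\Upsilon(E)\ge\sum_{i=1}^q\|u_i^*EQ\|^2/\sigma_i^2 .
$$

The matrices $E=\sum_{i=q-r}^qu_ic_i^*Q^*$, with $c_i\in\mathbb C^j$, form a space of dimension $(r+1)j>m$. Some nonzero $E$ of this form is therefore tangent to $\mathcal V$. For this $E$,

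$$
\mathcal K_\Upsilon(E)\ge\frac{\|E\|^2}{\sigma_{q-r}^2}\ge(q-r)\frac{\|E\|^2}{\|J\|^2}.
$$

By (9), $\alpha\ge q-r$. Letting $\alpha$ decrease to $aj$ gives $aj\ge q-m/j$, as claimed.

**Proof of (ii).** Put $\rho=q-1$, and assume $m<\rho$, since otherwise the claim is trivial. Let $\mathcal V$ be an irreducible component through the given point, of codimension at most $2m$ in $\mathcal D$. Apply Lemma B.1 with $\Upsilon=N$ and $\alpha>a$, taking for $\mathcal V_0$ the smooth points of rank $\rho$.

At the resulting point, write $A=\sum_{i=1}^\rho\sigma_iu_iv_i^*$ with decreasing $\sigma_i$. The left kernel of $A$ is a line. So $N=\|N\|\,v_0u_0^*$, where $u_0,v_0$ are unit vectors with $u_0^*A=0$ and $Av_0=0$. The matrices

$$
E=\sum_{i=\rho-m}^{\rho}\big(b_i\,u_iv_0^*+c_i\,u_0v_i^*\big)
$$

form a space of dimension $2(m+1)$ inside $\mathrm T_A\mathcal D=\{E:u_0^*E(\ker A)=0\}$. Some nonzero $E$ of this form is tangent to $\mathcal V$. Differentiating $AN=0$ and $NA=0$ along it gives

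$$
v_i^*N'u_0=-b_i\|N\|/\sigma_i,\qquad v_0^*N'u_i=-c_i\|N\|/\sigma_i .
$$

The matrices $v_iu_0^*$ and $v_0u_i^*$ are orthonormal and orthogonal to $N$. Therefore

$$
\mathcal K_N(E)\ge\|E\|^2/\sigma_{\rho-m}^2\ge(\rho-m)\|E\|^2/\|A\|^2.
$$

By (9), $\alpha\ge\rho-m$. Letting $\alpha$ decrease to $a$ finishes the proof. ∎

### B.3. Selection of equilibria

For an affine family sampled from a simplex, the mean field is a finite sum over $s$-tuples of vertices. Each term is a $C^1$ function of $(w,g)$ multiplied by $s$ barycentric coordinates of $\theta$. Consequently,

$$
F_\theta(w,g)\text{ and its first derivatives in }(w,g)\text{ are polynomials in }\theta\text{ of degree at most }s. \tag{10}
$$

This is the only property of the samples used in the lower bounds. It remains true if the method sees the entire sampled functions.

The equilibrium assigned to each problem need not vary continuously with the problem. The next lemma deals with this.

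**Lemma B.2 (A smooth branch).** *Let $\widetilde F(w,\pi)$ be $C^1$, with $\pi$ in a nonempty second-countable manifold. For each $\pi$, select a zero $w_\pi$ at which $\mathrm D_w\widetilde F$ is invertible. Then, on some nonempty open set $\mathcal U$, there is a $C^1$ branch $w(\pi)$ of such zeros that equals $w_\pi$ on a dense subset of $\mathcal U$.*

*Proof.* By the implicit function theorem and second countability, the zeros with invertible Jacobian are covered by countably many $C^1$ branches $w_i$ with open domains. The sets $\{\pi:w_i(\pi)=w_\pi\}$ cover the manifold. By Baire's theorem, one of them is dense in a nonempty open set. Intersect that set with the domain of the branch. ∎

**Lemma B.3 (Test problems).** *Suppose that a method is penalty-free on a nonempty open subset of $\mathcal P$. Then there are a nonempty open subset $\mathcal U$ of it and a $C^1$ map $z$ on $\mathcal U$ such that $(y,z(y,\theta))$ is an equilibrium for $h_\theta$ and $f_y=\frac12\|\cdot-y\|^2$, with the following properties.*

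*(a) On a dense subset of $\mathcal U$, it satisfies the hypotheses of Theorem 3.1 and is exact.*

*(b) On all of $\mathcal U$, we have $JCR=0$, $JCTR=0$ and $CRJ^\top=0$.*

*Proof.* The point $y$ is a nondegenerate minimizer of $f_y$, with $g=0$ and $L=I$. Select the equilibrium given by Definition 2.2, and apply Lemma B.2 to $\widetilde F(w,(y,\theta))=F_\theta(w,x-y)$. On the dense subset, the $x$-part of the branch is $y$ and Theorem 3.1(i) applies. By continuity, the $x$-part is $y$ everywhere and (b) holds.

It remains to prove exactness on the dense subset. Keep $\theta$ fixed and move $y$ within $\{h_\theta=0\}$ with velocity $v\in\ker J$. Differentiating $\widetilde F=0$ gives $T\dot w=Rv$, while $C\dot w=v$. Thus $CT^{-1}Rv=v$. Also $CT^{-1}RJ^\top=0$, by Theorem 3.1(i) and the Cayley–Hamilton theorem. Hence $CT^{-1}R=P$, which is (5). ∎

### B.4. Proof of Proposition 3.3

Take $(y,\theta_0)$ in the dense subset of Lemma B.3, and keep $y$ fixed. Choose an affine subspace $\mathcal S\subset\{\theta:h_\theta(y)=0\}$ through $\theta_0$ that the map $\theta\mapsto\mathrm Dh_\theta(y)$ sends bijectively onto the affine space of Jacobians. We identify $\mathcal S$ with its image.

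By Theorem 3.1(ii), some $j$ columns of $[CR,\ CTR]$ are independent at $\theta_0$. They remain independent on a neighborhood of $\theta_0$ in $\mathcal S$. In this neighborhood, choose a point where the rank of $\mathrm D_\theta z(y,\theta)|_{\mathcal S}$ is maximal. By the constant rank theorem, the level set of $z$ through this point is locally a $C^1$ manifold $\mathcal W$, of codimension at most $m+\delta$ in $\mathbb R^{q\times d}$.

The state $(y,z)$ is constant on $\mathcal W$. By (10), the chosen columns agree on $\mathcal W$ with a polynomial matrix $Y(J)$ of degree at most $2s$. Lemma B.3(b) gives $JY(J)=0$ on $\mathcal W$. Now Lemma 3.4(i) yields (6).

Let $d\ge2q$ and $m'=m+\delta$. If $m'\ge q^2/2$, the last assertion follows from $s\ge1$. Otherwise take $j=\lfloor2m'/q\rfloor+1\le q$. Then $m'/j<q/2$, and (6) gives

$$
s>\frac q{4j}\ge\frac{q^2}{4(2m'+q)}\ge\frac{q^2}{8(m'+q)}.\qquad∎
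$$

### B.5. Proof of Theorem 3.2

**Lower bounds.** Use the family $h_\theta(x)=Jx+u$, with a small simplex on which all singular values of $J$ lie in $(\sigma_-,\sigma_+)$. Proposition 3.3 with $\delta=0$ gives the lower bound for general $m$.

Now let $m=0$. Fix a point $(y,J_0,-J_0y)$ in the dense subset of Lemma B.3, and let $u=-Jy$ vary with $J$. By (10), $R=R(J)$ is a polynomial matrix of degree at most $s$. The identities $JR(J)=0$ and $R(J)J^\top=0$ hold near $J_0$, and hence for all $J$.

By Theorem 3.1(iii), there is a $v\in\ker J_0$ with $v^\top R(J_0)v>0$. Let the columns of $V\in\mathbb R^{d\times(q+1)}$ be an orthonormal basis of the span of $v$ and the rows of $J_0$. For $A\in\mathbb R^{q\times(q+1)}$, set

$$
N(A)=V^\top R(AV^\top)V .
$$

Then $AN(A)=0$, $N(A)A^\top=0$ and $N(J_0V)\ne0$.

For generic $A$, the kernel is spanned by the vector $\kappa(A)$ of signed maximal minors. Hence $N=\phi\,\kappa\kappa^\top$ for a nonzero rational function $\phi$. The minors $\kappa_1$ and $\kappa_2$ are non-proportional irreducible polynomials, and both $\phi\kappa_1^2$ and $\phi\kappa_2^2$ are polynomials. So $\phi$ is a polynomial. It follows that $s\ge\deg N\ge2q$. With Propositions 2.3 and 2.4, this proves $s^\star(0)=2q$.

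**A method with memory.** Fix an integer $1\le a\le q$, and put $b=\lceil q/a\rceil$. Write each $c\in\{1,\dots,q\}$ as $c=i(c)b+l(c)$, with $0\le i(c)<a$ and $1\le l(c)\le b$. Let $U\in\mathbb R^{q\times b}$ have entries $U_{cl}=\mathbf 1_{l=l(c)}$. For a constant $t>1$, define

$$
D=\operatorname{diag}(t,t^2,\dots,t^q),\qquad S=DJJ^\top D,
$$

and let $\mathsf K=\mathsf K(J)$ be the $q\times q$ matrix whose column $c$ is $S^{i(c)}Ue_{l(c)}$.

*Claim: for $t$ large enough, $\mathsf K(J)$ is invertible for every $J$ with singular values in $[\sigma_-,\sigma_+]$.*

We have $\sigma_-^2D^2\preceq S\preceq\sigma_+^2D^2$. Thus the $r$th smallest eigenvalue $\mu_r$ of $S$ lies in $[\sigma_-^2t^{2r},\sigma_+^2t^{2r}]$. A corresponding unit eigenvector $v_r$ satisfies

$$
\sigma_-^2\|Dv_r\|^2\le\mu_r,\qquad\sigma_+^{-2}\|D^{-1}v_r\|^2\le\mu_r^{-1}.
$$

Hence $|(v_r)_c|\le(\sigma_+/\sigma_-)t^{-|r-c|}$. With suitable signs, $v_r\to e_r$ uniformly in $J$ as $t\to\infty$.

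In this eigenbasis, $\mathsf K$ has entries $\mu_r^{i(c)}v_r^\top Ue_{l(c)}$. Expand its determinant over permutations and divide by $\prod_c\mu_c^{i(c)}$. There are three kinds of terms.

- A permutation that does not preserve $i(\cdot)$ contributes $o(1)$, by the strict rearrangement inequality applied to the powers of $t$.
- A nonidentity permutation that preserves $i(\cdot)$ changes some $l(c)$. Its term has a factor tending to $0$.
- The identity contributes $1+o(1)$.

These limits are uniform in $J$, which proves the claim. Fix such a $t$.

The memory consists of symmetric $b\times b$ matrices $z_1,\dots,z_{2a-1}$. Let $\Gamma(z)_{cc'}=(z_{i(c)+i(c')+1})_{l(c)l(c')}$. Where $\Gamma(z)$ is invertible, set

$$
\Pi=I_d-J^\top D\,\mathsf K\,\Gamma(z)^{-1}\mathsf K^\top DJ,
$$

and take the mean field

$$
F_x=\Pi^2\nabla f+\omega J^\top h,\qquad F_{z_e}=z_e-U^\top S^eU\quad(1\le e\le2a-1).
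$$

The matrix $\Pi$ has degree at most $4a-2$ in $J$, so $8a-4$ samples suffice. Since $b\le2q/a$, the memory has size $(2a-1)b(b+1)/2\le8q^2/a$.

Let $x$ be a nondegenerate minimizer, and take $z_e=U^\top S^eU$, which does not depend on $f$. Then $\Gamma(z)=\mathsf K^\top S\mathsf K$ and $\Pi=P$, so $(x,z)$ is an equilibrium.

Near this equilibrium, $\Pi\nabla f=\nabla f-J^\top\nu(x,z)$ for a $C^1$ function $\nu$ that equals $\lambda$ there. Thus $\Pi\nabla f$ vanishes at the equilibrium and has differential $L\dot x-J^\top\dot\nu$. The differential of $\Pi^2\nabla f$ is therefore $PL\dot x$, with no dependence on $\dot z$. The Jacobian is block triangular, with diagonal blocks $PL+\omega J^\top J$ and $I$. It is stable by Appendix A.1, so the method is penalty-free.

**Choice of parameters.** Unused memory variables can be given the field $z$, which preserves stability. If $m\le8q$, use (4), for which $2q\le18q^2/(m+q)$. If $m>8q$, take $a=\lceil8q^2/m\rceil\le q$. The memory then fits, and

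$$
8a-4\le\frac{64q^2}{m}+4\le\frac{72q^2}{m+q}+4.\qquad∎
$$

### B.6. Proof of Theorem 3.5

**(i)** By ignoring samples and padding the memory, we may assume $s+m=q$. The multiplier at $x_0$ is nonzero, so after reordering the constraints we have $\lambda_1\ne0$. Near it, use the coordinates

$$
\lambda=(\mu_1,\ \mu_1z_1,\dots,\mu_1z_m,\ \mu_2,\dots,\mu_s).
$$

Then $J^\top\lambda=J(z)^\top\mu$. Here $J(z)\in\mathbb R^{s\times d}$ has first row $J_1+\sum_iz_iJ_{1+i}$, followed by the last $s-1$ rows of $J$.

By nondegeneracy, the system $\nabla f-J(z)^\top\mu=0$, $h=0$ has an invertible Jacobian in $(x,z,\mu)$ at the reference solution. Choose a set $\mathcal I$ of $s$ columns for which $J(z)_{\mathcal I}$ is invertible there, and eliminate $\mu$ using the corresponding equations. By the Schur complement formula, the remaining $d-s+q=d+m$ equations have an invertible Jacobian in $(x,z)$.

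Multiply the remaining stationarity equations by $\det J(z)_{\mathcal I}$. They become $(s+1)\times(s+1)$ minors of the matrix obtained by appending the row $\nabla f^\top$ to $J(z)$. These have degree at most $s$ in $J$ and are linear in $\nabla f$. The whole system can therefore be estimated without bias from $s$ samples.

Finally, multiply the system by the constant inverse of its Jacobian at the reference solution. For every sufficiently $C^2$-close problem, the nearby minimizer and its multiplier ratios form an equilibrium whose Jacobian is close to $I$. That equilibrium is stable.

**(ii)** We freeze the state, construct a polynomial matrix that annihilates the Jacobian data on both sides, and apply Lemma 3.4(ii).

*Step 1: freezing the state.* By Lemma B.2 and continuity, on some open set of small $\theta$ there is a $C^1$ branch $w(\theta)$ of equilibria with invertible Jacobian, whose $x$-part is the minimizer. Shrink this set so that $\mathrm Dw$ has constant rank $r\le d+m$.

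Fix $\theta_0$ in it. Write $w_0=w(\theta_0)=(x,z)$ and $g=\nabla f_0(x)\ne0$. Near $\theta_0$, the set $\mathcal W=\{\theta:w(\theta)=w_0\}$ is a $C^1$ manifold of codimension $r$.

The components of $F_\theta(w_0,g)$ vanish on $\mathcal W$. At $\theta_0$, their differential in $\theta$ is $-T\,\mathrm Dw$, which has rank $r$. Choose $r$ components $\phi_1,\dots,\phi_r$ with independent differentials. Their real zero set is a manifold containing $\mathcal W$ and of the same dimension, so it equals $\mathcal W$ near $\theta_0$. By (10), each $\phi_i$ has degree at most $s$.

Their complex zero set is, near $\theta_0$, a complex manifold $\mathcal W_{\mathbb C}$ of codimension $r$. It is the graph of a holomorphic map whose restriction to real arguments has graph $\mathcal W$. Hence every polynomial that vanishes on $\mathcal W$ also vanishes on $\mathcal W_{\mathbb C}$ near $\theta_0$.

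*Step 2: the optimality conditions.* Let the columns of $V$ be a basis of $g^\perp$, and write $J=\mathrm Dh_\theta(x)$. Use the affine coordinates

$$
A=JV\in\mathbb C^{q\times(d-1)},\qquad\beta=Jg,\qquad e=h_\theta(x)
$$

for $\theta$. On $\mathcal W$, the matrix $J$ has full rank and $g$ lies in its row space, so $\operatorname{rank}A=q-1$. Also $e=0$. Thus $\mathcal W_{\mathbb C}$ lies in

$$
\Sigma=\{A\in\mathcal D,\ e=0\},
$$

where $\mathcal D$ is as in Lemma 3.4(ii), with $\ell=d-1$. Near $\theta_0$, the variety $\Sigma$ is smooth of codimension $(d-q)+q=d$.

*Step 3: a single polynomial.* Along $\mathcal W_{\mathbb C}$, the conormal bundle of $\Sigma$ is a holomorphic subbundle of rank $d$ of the bundle spanned by $\mathrm d\phi_1,\dots,\mathrm d\phi_r$. Choose a constant linear combination $\phi$ of the $\phi_i$ such that $\mathrm d\phi(\theta_0)$ is conormal to $\Sigma$ and has a nonzero $A$-component. This is possible because $\mathcal D$ has codimension $d-q\ge1$.

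The requirement that $\mathrm d\phi$ be conormal to $\Sigma$ imposes $r-d\le m$ holomorphic equations on $\mathcal W_{\mathbb C}$, and they hold at $\theta_0$. Each such equation lowers the local dimension of a complex analytic set by at most one. Since $\mathcal W_{\mathbb C}$ has codimension at most $m$ in $\Sigma$, their solution set has codimension at most $2m$ in $\Sigma$ at $\theta_0$.

Impose also the $q$ equations $\beta=\beta(\theta_0)$. Since $\dim\Sigma=\dim\mathcal D+q$, we obtain an analytic subset of $\mathcal D$ of codimension at most $2m$ at $A(\theta_0)$.

Let $N(A)$ be the transpose of $\partial\phi/\partial A$, evaluated at $(A,\beta(\theta_0),0)$. It has degree at most $s-1$ and is nonzero at $A(\theta_0)$. At a matrix of rank $q-1$, conormality to $\mathcal D$ means exactly that $AN=0$ and $NA=0$. Lemma 3.4(ii) now gives $(s-1)+m\ge q-1$. ∎

## C. Proofs for Section 4

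### C.1. Proof of Theorem 4.1

We regard $h(X)=X^\top BX-I_p$ as a map into the symmetric matrices. The normal space at $X$ is $\{BXS:S=S^\top\}$.

**(i)** Formula (2) depends on each sample only through $B_\zeta X$, which is determined by $\mathrm Dh_\zeta(X)$. With $Y=BX$, its mean has the form (3) with $M[G]=2\,\mathrm{skew}(GY^\top)Y$. We have

$$
\langle G',M[G]\rangle=2\langle\mathrm{skew}(G'Y^\top),\mathrm{skew}(GY^\top)\rangle .
$$

So $M$ is symmetric and positive semidefinite. Since $Y$ has full column rank, $GY^\top$ is symmetric exactly when $G=YS$ with $S$ symmetric. Thus the kernel of $M$ is the normal space, and Proposition 2.3 applies.

**(ii)** Suppose that such a method exists, and take $(X,B)$ in the dense subset of Lemma B.3. Write $R=ZMZ^\top$ as in Theorem 3.1(iii).

Let $W\in\mathbb R^{n\times p}$ satisfy $X^\top W=0$. The symmetric matrix $E=WX^\dagger+(WX^\dagger)^\top$ satisfies $EX=W$ and $X^\top EX=0$. Hence $X$ remains feasible for $B+tE$, and $BX+tW$ is a normal vector.

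Since $s=1$, property (10) shows that the operator $R$ for $B+tE$ has the form $R+tR'$. By Lemma B.3(b), this operator and its transpose annihilate $BX+tW$ for small $t$. Comparing coefficients gives $R'^\top[W]=0$ and $R[W]=-R'[BX]$. Therefore

$$
\langle W,R[W]\rangle=-\langle R'^\top[W],BX\rangle=0 .
$$

Because $M+M^\top\succeq0$, the space $\mathcal H=\{Z^\top[W]:X^\top W=0\}$ lies in the kernel of $M+M^\top$.

No nonzero $W$ with $X^\top W=0$ is normal, so $\dim\mathcal H=(n-p)p$. The tangent space has dimension $(n-p)p+p(p-1)/2$. For $p\le2n/3$ we thus have $\dim\mathcal H>\dim\mathcal H^\perp$. As $M$ is invertible, it cannot map $\mathcal H$ into $\mathcal H^\perp$. Hence there are $u_1,u_2\in\mathcal H$ with

$$
u_1^\top Mu_2=1,\qquad u_2^\top Mu_1=-1,\qquad u_i^\top Mu_i=0 .
$$

We conclude with an argument from the theory of H-stability (Carlson, 1968). Put $U=[u_1,u_2]$ and $V=[v_1,v_2]=[Mu_2,-Mu_1]$, so that $U^\top V=I_2$. The matrix

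$$
S=UU^\top+(I-VU^\top)^\top(I-VU^\top)
$$

is positive definite and satisfies $SV=U$. Then $MSv_1=-v_2$ and $MSv_2=v_1$. So $MS$ has the eigenvalues $\pm\mathrm i$, which contradicts (8).

**(iii)** Let $\Lambda$ be the mean field, and put $\Omega=\mathrm{skew}(X^\top\nabla f(X))$. A direct computation gives

$$
\mathrm Dh(X)[\Lambda]=h\Omega-\Omega h+2\omega(h+h^2).
$$

Both $h$ and $\Omega$ vanish at a minimizer, so $JT=2\omega J$ there.

On the manifold, $X^{-\top}=BX$. The operator $G\mapsto X\,\mathrm{skew}(X^\top G)$ is therefore symmetric and positive semidefinite, with kernel equal to the normal space. Differentiating along the manifold as in Appendix A.1 shows that $T$ acts on $\ker J$ as a product of two positive definite matrices. Its other eigenvalues equal $2\omega$, so $T$ is stable. ∎
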